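\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lq}{\mathcal{L}_q}
\newcommand{\Ares}{A_{\mathrm{res}}}
\newcommand{\Fsep}{F_{\mathrm{sep}}}
\newcommand{\Tmin}{T_{\min}}
\newcommand{\Tinit}{T_{\mathrm{init}}}
\newcommand{\Sp}{\mathcal{S}}
\DeclareMathOperator{\sech}{sech}

\title{The DDCL-INCRT Hierarchy Theorem:\\ A Short Proof of a Corrected Statement\\
\large (With a Counterexample to the Original)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DDCL-INCRT is a transformer layer that adds prototype heads until the uncaptured part of an antisymmetric attention signal is small. Its main theorem, due to Cirrincione, attributes five properties to the trained layer: spectral and temperature ordering, directional coverage, decreasing separation forces, uniqueness, and absence of collapse.

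The theorem cannot be proved at its stated strength, because two of the five clauses are false. An explicit family of training runs violates the coverage inequality and realises every strict ordering of the separation forces.

For the other three clauses, and for a sharp replacement of the coverage inequality, this paper gives a proof from three short lemmas. No Lyapunov function, timescale separation or stochastic approximation is needed. Two conclusions become stronger: the hierarchy is optimal among all orthonormal systems of directions, and all limiting temperatures are equal to the minimum temperature.
\end{abstract}

\noindent\textbf{Keywords:} competitive learning; incremental architecture; deflation; skew-symmetric matrices; counterexample.

\section{Introduction}

\subsection{The problem: what does the trained layer look like?}

A DDCL-INCRT layer \cite{source} creates a head whenever the dominant eigenvalue of a residual matrix exceeds a threshold $\theta_w$. Each head then trains a bank of prototypes and a temperature. Suppose that training converges with $H$ heads, and let $\lambda^{(h)}$ be the eigenvalue that triggered head $h$. The main theorem of \cite{source}, Theorem~10, makes the following claims, in notation recalled in Section~\ref{sec:setup}.
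\begin{enumerate}[label=(\Roman*)]
\item $\lambda^{(1)}\ge\dots\ge\lambda^{(H)}>\theta_w$, and the limiting temperatures satisfy $T^{(1)}_\infty\le\dots\le T^{(H)}_\infty$.
\item The coverage fraction, as defined in \cite[Lemma~26]{source}, satisfies
\begin{equation}\label{eq:printed}
\frac{\sum_h\lambda^{(h)}}{\|M_a\|_F^2}\ \ge\ 1-\frac{H\theta_w}{\|M_a\|_F^2}.
\end{equation}
\item The separation forces, or equivalently their shares of the total, satisfy $\Fsep^{(1)}>\dots>\Fsep^{(H)}$.
\item No ordering other than the spectral one gives a minimally sufficient hierarchy.
\item Every active bank has positive spread $\Sp(P^{(h)})$.
\end{enumerate}
The argument given there passes through force amplification, a comparison with random feedforward blocks, and a Lyapunov analysis of a hybrid system on several timescales.

\subsection{The approach: treating growth and training separately}

Growth is a question of linear algebra. A skew-symmetric matrix is a sum of $2\times2$ blocks on orthogonal planes, and removing one direction from such a plane removes its whole block. The growth rule therefore deletes the blocks in order of size.

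Training needs to be examined only at its limit. A temperature can stop above its floor only if each token is equidistant from all prototypes of the head. Stationarity then puts all these prototypes at one point, and the head would have been pruned.

\subsection{Contributions}

\noindent\textbf{A short proof.}
Theorem~\ref{thm:main} establishes (I), (IV), (V) and a corrected form of (II). Of the labelled hypotheses of \cite{source}, it uses only the spectral gap.

\medskip\noindent\textbf{A counterexample.}
Theorem~\ref{thm:counter} shows that \eqref{eq:printed} and (III) fail. Since every strict ordering of the forces occurs, no other ordering can replace (III).

\medskip\noindent\textbf{Scope.}
Theorem~\ref{thm:main} falls short of the original statement in clauses (II) and (III), and Theorem~\ref{thm:counter} shows that this is unavoidable. Some definitions in \cite{source} need interpretation, and the readings adopted are stated in Section~\ref{sec:setup}. Its hypotheses (H2)--(H5) are not written out there, but are attributed to \cite{incrt}. In their place the counterexample is checked against all six assumptions tabulated in \cite{incrt}.

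\subsection{How to read this paper}

Section~\ref{sec:related} credits earlier work. Part~I contains the model and the short proof. Part~II contains the counterexample.

\section{Related Work}\label{sec:related}

\subsection{Prototype layers and growing transformers}

The closest work is \cite{source}, from which the model and the five claims are taken. The use of interlacing for the spectral order and of residual energy for uniqueness already appears in its Lemmas~25 and~28. The prototype loss comes from \cite{ddcl}. The growth rule comes from \cite{incrt}, where it is applied to a symmetrised signal. Cirrincione and Kumar \cite{readout} exclude collapse by an energy argument with an inverse-square barrier. No result of these four papers is assumed in the proofs below.

\subsection{Deflation and soft clustering}

Lemmas~\ref{lem:delete} and~\ref{lem:optimal} adapt Hotelling deflation and the Eckart--Young theorem to two-sided projections of a skew-symmetric matrix. The dimension count in Lemma~\ref{lem:optimal} is the textbook proof of Cauchy interlacing \cite{HJ}. The reduction of two symmetric centres to a scalar equation involving $\tanh$ is familiar in soft clustering, and the merging of centres at high temperature goes back to Rose, Gurewitz and Fox \cite{RGF}. Proposition~\ref{prop:barrier} borrows the virial argument of classical mechanics.

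\section*{Part I: The Hierarchy at Convergence}

\section{Setup and Notation}\label{sec:setup}

\subsection{The prototype layer}

An encoder produces embeddings $z_n=f_\theta(x_n)\in\R^d$ for $n=1,\dots,N$. A head has prototypes $P=(p_1,\dots,p_K)$, with $K\ge2$, and a temperature $T\in[\Tmin,\Tinit]$, with $\Tmin>0$. Put
\[
d_{nk}=\|z_n-p_k\|^2,\qquad
q_{nk}=\frac{e^{-d_{nk}/T}}{\sum_l e^{-d_{nl}/T}},\qquad
\bar d_n=\sum_kq_{nk}d_{nk},\qquad
\mu_n=\sum_kq_{nk}p_k .
\]
The loss, effective scale and separation force of the head are
\[
\Lq=\sum_n\bar d_n,\qquad
\sigma=\frac1N\sum_{n,k}q_{nk}(d_{nk}-\bar d_n)^2,\qquad
\Fsep=4\sum_k\Bigl\|\sum_nq_{nk}(p_k-\mu_n)\Bigr\|^2 .
\]
Its spread is $\Sp(P)=\min_{k\ne l}\|p_k-p_l\|^2$, as in \cite{readout}. Differentiating the softmax gives
\begin{equation}\label{eq:grad}
\nabla_{p_k}\Lq=2\sum_nq_{nk}\Bigl(1-\frac{d_{nk}-\bar d_n}{T}\Bigr)(p_k-z_n).
\end{equation}
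Each head follows the flow of \cite[Section~11]{source},
\begin{equation}\label{eq:flow}
\dot p_k=-\eta_P\,\Pi\,\nabla_{p_k}\Lq,\qquad
\dot T=-\eta_T\,\sigma/T^2 ,
\end{equation}
where $\eta_P,\eta_T>0$ and $T$ is held at $\Tmin$ once it gets there. Here $\Pi$ is the orthogonal projector onto the subspace $W$ in which the prototypes live. The algorithm of \cite{source} has $W=\R^d$, whereas its Lemma~14 confines each bank to its own subspace. Both conventions are allowed. In Part~I the encoder may follow any continuous trajectory.

\subsection{The growth and pruning rules}

Let $X$ have the input tokens as rows, and let $M_a$ be the antisymmetric part of the attention weight product. The signal is $A=XM_aX^\top$. It is fixed: the algorithm of \cite{source} has no update for $X$ or $M_a$, and its coverage argument deflates a single matrix. As written there, the residual is defined only when $N=d$. Part~I uses only that $A$ is a nonzero real skew-symmetric $d\times d$ matrix.

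For a subspace $V\subseteq\R^d$, let $A_V=P_V^\perp AP_V^\perp$, where $P_V^\perp$ projects onto $V^\perp$. Each head owns one unit direction. The residual is $\Ares=A_V$, with $V$ spanned by the directions of the active heads.

A real skew-symmetric matrix has no nonzero real eigenvalue. Its dominant eigenvalue is therefore read as the largest modulus, $\|\Ares\|_2$. A \emph{dominant direction} is a real unit vector $u$ with $\|\Ares u\|=\|\Ares\|_2$. The rules are as follows.
\begin{itemize}
\item \emph{Growth.} If $\|\Ares\|_2>\theta_w>0$, then after a finite waiting time a head is created along a dominant direction, with $\lambda=\|\Ares\|_2$ and $T=\Tinit$. As in \cite[Section~12]{source}, this includes the first head.
\item \emph{Pruning.} A head with $\Sp(P)<\varphi_g$ is removed and its direction is released. Here $\varphi_g>0$ is the threshold in Step~4 of the algorithm of \cite{source}.
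\end{itemize}
A run \emph{converges} if neither rule applies after some time, and the embeddings, prototypes and temperatures have finite limits. Like the original theorem, Theorem~\ref{thm:main} describes the layer at convergence.

\subsection{The spectral assumption}

The real normal form of a skew-symmetric matrix \cite{HJ} gives orthonormal vectors $e_1,f_1,\dots,e_r,f_r$ such that
\begin{equation}\label{eq:normal}
A=\sum_{j=1}^rs_jJ_j,\qquad J_j=e_jf_j^\top-f_je_j^\top,\qquad s_1\ge\dots\ge s_r>0 .
\end{equation}
Write $E_j=\operatorname{span}(e_j,f_j)$, put $s_j=0$ for $j>r$, and let
\[
H=\#\{j:s_j>\theta_w\}.
\]
The gap hypothesis (H1) of \cite{source} is used in the form $s_1>\dots>s_H$. Each conjugate pair of eigenvalues is counted once, since otherwise the gap would always be zero.

\begin{definition}[Minimally sufficient hierarchy]\label{def:min}
An orthonormal list with span $V$ is \emph{sufficient} if $\|A_V\|_2\le\theta_w$. Its \emph{residual energy} is $\|A_V\|_F^2$. A sufficient list is a \emph{minimally sufficient hierarchy} if no shorter list is sufficient and each initial segment has the least residual energy among lists of its length.
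\end{definition}

This is the criterion of \cite[Lemma~28]{source}. The proof given there compares only reorderings of the grown heads. Here all orthonormal lists compete.

\section{The Hierarchical Prototype Structure}

\subsection{Preliminary lemmas}

\begin{lemma}[One direction deletes one block]\label{lem:delete}
If $V$ is spanned by unit vectors $u_j\in E_j$, $j\in I$, then $A_V=\sum_{j\notin I}s_jJ_j$.
\end{lemma}

\begin{proof}
The projector $P_V^\perp$ is the identity on $E_j$ for $j\notin I$, so those blocks are unchanged. For $j\in I$ it maps $E_j$ onto a line. Hence $P_V^\perp J_jP_V^\perp$ is a skew-symmetric matrix supported on a line, and so is zero.
\end{proof}

\begin{lemma}[No other directions do better]\label{lem:optimal}
If $\dim V=k$, then $\|A_V\|_2\ge s_{k+1}$ and $\|A_V\|_F^2\ge2\sum_{j>k}s_j^2$.
\end{lemma}

\begin{proof}
The Hermitian matrix $iA$ has positive eigenvalues $s_1,\dots,s_r$. For $k<j\le r$, orthonormal eigenvectors for $s_1,\dots,s_j$ span a complex space of dimension $j$. The vectors $x$ of this space that are orthogonal to $V$ form a subspace of dimension at least $j-k$, on which
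\[
x^*(iA_V)x=x^*(iA)x\ge s_j\|x\|^2 .
\]
By the min--max principle, the $(j-k)$-th largest eigenvalue of $iA_V$ is at least $s_j$. The nonzero eigenvalues of $iA_V$ come in opposite pairs, so both bounds follow.
\end{proof}

\begin{lemma}[Surviving heads cool to the floor]\label{lem:floor}
At the limit of a convergent run, every active head has $\Sp(P)\ge\varphi_g$ and $T_\infty=\Tmin$.
\end{lemma}

\begin{proof}
The head is not pruned and $\Sp$ is continuous, which gives the first claim.

Suppose that $T_\infty>\Tmin$. The right-hand sides of \eqref{eq:flow} converge, and their limits must vanish because $P$ and $T$ converge. Thus $\sigma=0$ and $\Pi\nabla_{p_k}\Lq=0$ at the limit. All $q_{nk}$ are positive, so $\sigma=0$ forces $d_{nk}=\bar d_n$, and hence $q_{nk}=1/K$. With $\bar z$ the mean embedding, \eqref{eq:grad} becomes
\[
0=\Pi\nabla_{p_k}\Lq=\frac{2N}{K}\,(p_k-\Pi\bar z).
\]
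All prototypes therefore coincide, contradicting the first claim.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Corrected hierarchy theorem]\label{thm:main}
Under \textup{(H1)}, every convergent run ends with exactly $H$ heads, one with its direction in each of $E_1,\dots,E_H$. These planes are first occupied in that order. With index $h$ given to the head in $E_h$, the following hold.
\begin{enumerate}[leftmargin=3.2em]
\item[\textup{(I)}] \textbf{Ordering.} $\lambda^{(h)}=s_h$ and $T^{(h)}_\infty=\Tmin$ for every $h$. In particular, both chains of inequalities in the original clause \textup{(I)} hold.
\item[\textup{(II$'$)}] \textbf{Coverage.} The captured fraction of the energy satisfies
\[
1-\frac{\|\Ares\|_F^2}{\|A\|_F^2}
=\frac{2\sum_h(\lambda^{(h)})^2}{\|A\|_F^2}
\ \ge\ 1-\frac{(d-2H)\,\theta_w^2}{\|A\|_F^2},
\]
and the error term tends to zero with $\theta_w$.
\item[\textup{(IV)}] \textbf{Uniqueness.} The minimally sufficient hierarchies are exactly the lists of unit vectors $(w_1,\dots,w_H)$ with $w_h\in E_h$. They include the grown one, and all have the same sequence of residual matrices.
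\item[\textup{(V)}] \textbf{Absence of collapse.} $\Sp(P^{(h)})\ge\varphi_g>0$ for every $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Growth.} Suppose that the active directions lie one in each $E_j$, $j\in I$, where $I\subseteq\{1,\dots,H\}$. This holds initially with $I=\emptyset$. By Lemma~\ref{lem:delete}, growth is triggered exactly when $I\ne\{1,\dots,H\}$. If $j$ is the least missing index, then $\|\Ares\|_2=s_j$, and by (H1) the dominant directions are the unit vectors of $E_j$. So growth adds $j$ to $I$, with $\lambda=s_j$, while pruning removes an index. The supposition persists, and at convergence $I=\{1,\dots,H\}$.

\emph{(I) and (V).} Combine this with Lemma~\ref{lem:floor}.

\emph{(II$'$).} By \eqref{eq:normal} and Lemma~\ref{lem:delete}, $\|A\|_F^2=2\sum_js_j^2$ and $\|\Ares\|_F^2=2\sum_{j>H}s_j^2\le(d-2H)\theta_w^2$.

\emph{(IV).} By Lemma~\ref{lem:optimal}, a sufficient list has at least $H$ entries. By Lemma~\ref{lem:delete}, a list $(w_1,\dots,w_H)$ with $w_h\in E_h$ is sufficient and attains the energy bound of Lemma~\ref{lem:optimal} at every length.

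Conversely, take a minimally sufficient hierarchy, and assume inductively that $w_j\in E_j$ for $j<h$. The residual at that stage is $B=\sum_{j\ge h}s_jJ_j$. In an orthonormal basis containing $w_h$, projecting out $w_h$ deletes one row and one column of $B$, which meet in a zero entry. The energy thus drops by $2\|Bw_h\|^2$. Optimality requires a drop of $2s_h^2$, so $w_h$ is a dominant direction of $B$ and lies in $E_h$.
\end{proof}

\begin{remark}[Sharpness]
Equality holds in (II$'$) when $d$ is even and $s_{H+1}=\dots=s_{d/2}=\theta_w$. The freedom of $w_h$ inside $E_h$ cannot be removed, because rotations of $E_h$ commute with $A$.
\end{remark}

\subsection{The variant with a barrier}

The Lyapunov functional of \cite{source} contains the barrier $\frac\beta2\sum_{k\ne l}\|p_k-p_l\|^{-2}$, whose weight is called $\lambda$ there. This term is absent from the stated prototype update, but some arguments in \cite{source} treat it as present. If it is added to $\Lq$ in \eqref{eq:flow}, the spectral conclusions above are unaffected, and Lemma~\ref{lem:floor} has the following counterpart.

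\begin{proposition}[Barrier in place of pruning]\label{prop:barrier}
Let $\beta>0$. At convergence every active bank has $\Sp(P)>0$, even if the pruning rule is switched off. Moreover $T_\infty=\Tmin$, unless the limiting embeddings all lie in an affine hyperplane with normal in $W$.
\end{proposition}

\begin{proof}
Suppose that $C$ is a maximal set of at least two indices whose prototypes share a limit. Let $c$ be their mean, so that $D=\sum_{k\in C}\|p_k-c\|^2\to0$. The part $U$ of the barrier internal to $C$ is translation invariant and homogeneous of degree $-2$. Euler's identity gives $\sum_{k\in C}\langle p_k-c,\nabla_{p_k}U\rangle=-2U$. All other forces on these prototypes stay bounded, so $\dot D=4\eta_PU+O(1)\to+\infty$, a contradiction.

If $T_\infty>\Tmin$, then $\sigma=0$ at the limit as before. Every embedding then lies on the hyperplane bisecting $p_1$ and $p_2$.
\end{proof}

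\section*{Part II: The Two Clauses That Fail}

\section{A Counterexample to Coverage and Force Monotonicity}

Each head in the construction sees two clusters of tokens. When the clusters are farther apart, the assignments are harder and the separation force is smaller.

\subsection{Setup}

Fix $H\ge2$, a permutation $\pi$ of $\{1,\dots,H\}$ and a scale $\gamma>0$. Put $a_h=2^{\pi(h)}\gamma$. Choose $m_h>0$, independent of $\gamma$, such that $4^{\pi(h)}m_h$ is strictly decreasing in $h$.

Let $N=d=4^H$, and index both tokens and coordinates by $n=(\varepsilon,\delta)\in\{\pm1\}^H\times\{\pm1\}^H$. The vectors with entries $u_h(n)=\varepsilon_h/\sqrt N$ and $v_h(n)=\delta_h/\sqrt N$ are orthonormal. Define
\[
X=\sqrt N\sum_ha_h\bigl(u_hu_h^\top+\tfrac12v_hv_h^\top\bigr),\qquad
M_a=\sum_hm_h\bigl(u_hv_h^\top-v_hu_h^\top\bigr).
\]
The tokens $x_n=\sum_ha_h(\varepsilon_hu_h+\frac12\delta_hv_h)$ are the vertices of a centred box. The signal has the form \eqref{eq:normal}, with
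\[
E_h=\operatorname{span}(u_h,v_h),\qquad s_h=\tfrac12Na_h^2m_h,\qquad s_1>\dots>s_H .
\]
Take $\theta_w=s_H/2$, $0<\Tmin<\Tinit=\gamma^2$ and $0<\varphi_g<\min(\theta_w,\gamma^2)$. The barrier weight is any $\beta\in[0,\gamma^4]$, so both versions of the flow are covered.

The encoder is $f_\theta(x)=x+\theta$. It starts at $\theta=0$ and descends the sum of the head losses, with or without the regulariser $\mathcal R(\theta)=\|\theta\|^2$. Head $h$ is born along $u_h$, with the $K=2$ prototypes $\pm a_hu_h$.

\subsection{Preliminary lemmas}

\begin{lemma}[Reduction to one prototype coordinate]\label{lem:scalar}
The flow preserves $\theta=0$ and the form $\pm p\,u_h$ of each bank. With $a=a_h$, $\xi=2ap/T$ and $\psi(\xi)=\tanh\xi+\xi\sech^2\xi$,
\begin{gather}
\dot p=\eta_P\Bigl[N\bigl(a\psi(\xi)-p\bigr)+\frac{\beta}{4p^3}\Bigr],\qquad
\sigma=T^2\xi^2\sech^2\xi,\label{eq:scalar}\\
\Fsep=2N^2p^2\sech^4\xi=\frac{N^2T^2}{2a^2}\bigl(\xi\sech^2\xi\bigr)^2.\label{eq:force}
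\end{gather}
\end{lemma}

\begin{proof}
In such a configuration,
\[
d_{n\pm}=\|x_n\|^2+p^2\mp2ap\,\varepsilon_h,\qquad
q_{n\pm}=\tfrac12(1\pm\varepsilon_h\tanh\xi).
\]
The scalar weights in \eqref{eq:grad} depend on $n$ only through $\varepsilon_h$. Summing over the other signs cancels all components orthogonal to $u_h$. The symmetry $x\mapsto-x$ of the tokens makes the two prototype gradients opposite. The barrier gradients are also opposite and parallel to $u_h$.

The loss is unchanged when embeddings and prototypes are translated together. Its gradient in $\theta$ is therefore minus the sum of the prototype gradients, which is zero. Also $\nabla\mathcal R(0)=0$. This proves invariance.

The loss with its barrier equals $\sum_n\|x_n\|^2+N(p^2-2ap\tanh\xi)+\beta/(4p^2)$. Each prototype carries half of its derivative in $p$, which gives $\dot p$. The variance of $d_{n\pm}$ under $q_{n\pm}$ is $(2ap)^2\sech^2\xi$, which gives $\sigma$. Finally,
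\[
\sum_nq_{n\pm}(\pm p\,u_h-\mu_n)=\pm2p\sum_nq_{n+}q_{n-}\,u_h=\pm\tfrac12Np\sech^2\xi\;u_h ,
\]
which gives \eqref{eq:force}.
\end{proof}

\begin{lemma}[Convergence]\label{lem:trap}
For all positive learning rates and finite waiting times, head $h$ keeps $p\in[a_h/2,2a_h]$ and reaches $\Tmin$ in finite time. No head is pruned, and the run converges with $H$ heads and $\lambda^{(h)}=s_h$.
\end{lemma}

\begin{proof}
On the rectangle $R_h=[a/2,2a]\times[\Tmin,\Tinit]$ of pairs $(p,T)$, one has $\xi\ge a^2/\gamma^2\ge4$. There $\frac12<\tanh\xi<1$ and $0<\xi\sech^2\xi\le\xi/(1+\xi^2)\le\frac12$, so $\frac12<\psi<\frac32$. Hence $\dot p>0$ at $p=a/2$, while at $p=2a$
\[
\dot p/\eta_P<-\frac{Na}{2}+\frac{\beta}{32a^3}<0 .
\]
The trajectory stays in $R_h$. Its spread $4p^2$ exceeds $\varphi_g$, so the head survives. By Lemma~\ref{lem:delete}, the directions $u_1,\dots,u_H$ are dominant in turn, with values $s_1,\dots,s_H$, and then growth stops.

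The function $\sigma$ has a positive minimum on $R_h$, so $T$ reaches $\Tmin$ in finite time. After that, $p$ is a bounded solution of a scalar autonomous equation. It is therefore monotone and convergent.
\end{proof}

\begin{lemma}[Verification of the hypotheses]\label{lem:hyp}
The rates and waiting times can be chosen so that the run satisfies \textup{(A1), (A2$'$), (B1)--(B3), (C1), (D1), (E1)--(E6), (F1), (F2)} and \textup{(H1)} of \cite{source}. With the $m_h$ small, it also satisfies assumptions \textup{A1--A6} of \cite{incrt}.
\end{lemma}

\begin{proof}
\emph{Structural conditions.} The spreads are positive, giving (A1) and (B1). The prototypes of a new head differ along its direction, giving (A2$'$). The banks stay on orthogonal lines, giving (B2). At birth $\xi=2\cdot4^{\pi(h)}$, and $\xi\sech\xi$ is strictly decreasing for $\xi\ge2$. The initial values of $\sigma$ are thus distinct, giving (B3). Condition (C1) asks for Gaussian weights in a comparison network, which does not enter the run. The regulariser is coercive, giving (F2), and the $s_h$ are distinct and positive, giving (H1).

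\emph{Rates.} Let $\sigma_0>0$ and $\sigma_{\max}$ bound $\sigma$ below and above on the rectangles $R_h$. Let $L_P$ be a Lipschitz constant of $\nabla_P\Lq$ on a ball containing all the corresponding banks, uniformly in $T\in[\Tmin,\Tinit]$. These constants do not depend on the rates.

Condition (E3) reads $\eta_P^2L_P\|\nabla_P\Lq\|_F^2<\phi''(0)$, where $\phi(t)$ is the force after the perturbation $z_n\mapsto z_n+t\langle z_n,u_h\rangle u_h$. This perturbation affects only the assignments of head $h$, and replaces $\xi$ by $(1+t)\xi$. By the first formula in \eqref{eq:force},
\[
\phi''(0)=8N^2p^2\xi^2\sech^4\xi\,(5\tanh^2\xi-1),
\]
which has a positive minimum on $R_h$.

The gate, which estimates the dominant direction, is taken to be exact, as in the algorithm of \cite{source}. Give it base rate $\eta^+$ and steps $\eta^+/(j+1)$, $j\ge0$. These lie in $\ell^2\setminus\ell^1$, as (E4) requires. A small $\eta_P$ satisfies (E3), the bound $\eta_P<2/L_P$ of (E2), and the bound $2\eta_P\binom H2<\beta$ of (F1). If the flow has no barrier, (F1) concerns only a free weight in the Lyapunov functional. A small $\eta_T$ then satisfies the bound $\eta_T<\Tmin^3/(3\sigma_{\max})$ of (E1). The ratios $\eta_P/\eta^+$ and $\eta_T/\eta_P$ can be made as small as (E5) demands. Conditions (D1) and (E6) are finite lower bounds on the waiting time, which is chosen last.

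\emph{The assumptions of \cite{incrt}.} These ask for gaps at both ends of the residual spectrum, Robbins--Monro gate steps, a small $M_a$ with nearly uniform attention, a slowly varying residual, $\varphi_g<\theta_w$, and a long waiting time. The nonzero eigenvalues $\pm s_h$ of $i\Ares$ are simple, and the residual is constant between events. The attention product may be taken to be $M_a$ itself, with the $m_h$ arbitrarily small. The other three requirements have already been arranged.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Failure of clauses (II) and (III)]\label{thm:counter}
At the limit of the run constructed above,
\[
\pi(h)>\pi(g)\quad\Longrightarrow\quad 0<\Fsep^{(h)}\le\tfrac14\Fsep^{(g)} .
\]
Every strict ordering of the forces therefore occurs, and $\pi(h)=H+1-h$ gives the reverse of \textup{(III)}. For all sufficiently small $\gamma$, inequality \eqref{eq:printed} fails as well.
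\end{theorem}

\begin{proof}
If $\pi(h)>\pi(g)$, then $a_h\ge2a_g$. By Lemma~\ref{lem:trap}, both heads end at $\Tmin$, with
\[
\xi_h\ge\frac{a_h^2}{\Tmin}\ge\frac{4a_g^2}{\Tmin}\ge\xi_g\ge4 .
\]
The function $\xi\sech^2\xi$ has logarithmic derivative $1/\xi-2\tanh\xi$, which is negative for $\xi\ge1$. The second formula in \eqref{eq:force} now gives $\Fsep^{(h)}/\Fsep^{(g)}\le a_g^2/a_h^2\le\frac14$.

Inequality \eqref{eq:printed} is equivalent to $\sum_hs_h+H\theta_w\ge2\sum_hm_h^2$. The left side is proportional to $\gamma^2$, while the right side is positive and independent of $\gamma$.
\end{proof}

\begin{remark}[Other readings of the model]
The failure persists under each of the following changes.
\begin{enumerate}[label=(\roman*)]
\item \emph{Eigenvalues identified with token variances.} The identity $\lambda^{(h)}=\sum_n\langle z_n,u_h\rangle^2$ is used in \cite[Proposition~1]{source}. It holds in the reversed example when every $m_h=2$.
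\item \emph{Normalisation by the signal.} With $\|A\|_F$ in place of $\|M_a\|_F$, inequality \eqref{eq:printed} fails whenever $\theta_w\ge1$ and $H\ge1$, since $\sum_{h\le H}s_h+H\theta_w<2\sum_{h\le H}s_h<\|A\|_F^2$.
\item \emph{No gradient through the assignments.} Then $\psi(\xi)$ becomes $\tanh\xi$, which obeys the same bounds in Lemma~\ref{lem:trap}.
\item \emph{The symmetrised signal of \cite{incrt}.} Here
\[
\tfrac12\bigl(X^\top XM_a+M_a^\top X^\top X\bigr)=\sum_h\tfrac34s_h\bigl(u_hv_h^\top+v_hu_h^\top\bigr).
\]
Growth selects $(u_h+v_h)/\sqrt2$, with $\lambda^{(h)}=\frac34s_h>\theta_w$. Use the encoder $x\mapsto Ox+\theta$, where the orthogonal map $O$ rotates each $E_h$ so as to take $u_h$ to this direction. The prototype dynamics are a rotated copy of those above, and both conclusions remain true.
\end{enumerate}
\end{remark}

\section{Discussion}

\subsection{What changes in the theory}

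Lemma~27 of \cite{source} derives (III) by treating a lower bound on a change of the force, of order $\lambda/T^2$, as the limiting value of the force. Formula \eqref{eq:force} shows that the force can instead be exponentially small for well separated clusters. Experiment~5 of \cite{source} found forces out of order and attributed this to co-adaptation during training. Theorem~\ref{thm:counter} shows that the order can fail while the encoder does not move at all.

The temperature ordering in (I) holds because all limits are equal. The two non-empty classes of local and global heads asserted in \cite[Theorem~3]{source}, and repeated in its co-emergence corollary, therefore do not arise at convergence of the stated algorithm. This agrees with Experiment~2 of that paper, in which all eight heads reach $\Tmin$.

Clause (V) rests on the pruning rule or on the barrier. The loss alone does not give it. Indeed, $\psi(\xi)\le2\xi$, so \eqref{eq:scalar} with $\beta=0$ yields $\dot p\le\eta_PNp\,(4a^2/T-1)$. If the temperatures are chosen with $\Tmin>4a^2$, the two prototypes merge exponentially fast.

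\subsection{Open directions}

Two questions are not settled here. The first is to find useful conditions that guarantee convergence, since a head that collapses may be pruned and regrown indefinitely. The second concerns a signal that changes during training. Lemma~\ref{lem:floor} still applies in that setting, but the directions chosen early need no longer lie in invariant planes of the final signal.

\section{Conclusions}

At convergence, a DDCL-INCRT layer with a fixed signal has one head for each block of that signal above the threshold. The resulting hierarchy is minimal, and unique up to rotations within the blocks. All its heads have distinct prototypes and the minimum temperature. The coverage inequality must be corrected, and the claim that the separation forces follow the spectral order must be dropped.

\end{document}
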